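\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Gap}{\textnormal{\textsc{GapLewis}}}
\newcommand{\tcirc}{\theta_{\mathrm{circ}}}
\newcommand{\tlewis}{\theta_{\mathrm{Lewis}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\polylog}{polylog}

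\title{Computing Lewis weights is as sequential\\ as evaluating circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $\ell_p$-Lewis weights simulate arbitrary computation. Every Boolean circuit of depth $T$ can be converted, in polylogarithmic parallel time, into a $\{0,\pm1\}$ matrix of quasi-polynomial size whose $\ell_p$-Lewis weights for $p=\widetilde O(T^2)$ reveal the value of the circuit, even when they are known only to relative error $1/2$. Hence no algorithm with quasi-polynomial work, whether or not it is based on leverage scores, estimates Lewis weights in depth $\widetilde O(p^{1/2-\delta})$, unless every circuit can be evaluated in depth $\widetilde O(T^{1-2\delta})$. The construction also gives conditional depth lower bounds of $\eps^{-1/2+o(1)}$ for John ellipsoids and $\eps^{-1+o(1)}$ for packing linear programs. In the other direction, we show that $O(p\log(mp/\eps))$ leverage score computations with $O(\log(mp/\eps))$-bit row scalings suffice for $\eps$-estimates. It follows that Lewis weights with polylogarithmic $p$ characterize $\NC$, and that with $p$ in unary they are complete for $\PP$ under polylogarithmic-space reductions.
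\end{abstract}

\section{Introduction}

The \emph{$\ell_p$-Lewis weights} of a matrix $A\in\R^{m\times n}$ quantify how much each row contributes to the $\ell_p$ geometry of its column space~\cite{Lew78}. They serve as sampling probabilities for $\ell_p$ subspace embeddings~\cite{CP15} and as the weights in the Lee--Sidford barrier for linear programming~\cite{LS19}. Their counterparts at $p=\infty$ describe John ellipsoids and $D$-optimal designs~\cite{Tod16}.

Call $A$ \emph{non-degenerate} if it has rank $n$ and none of its rows $a_1^\top,\dots,a_m^\top$ is zero. Its \emph{leverage scores} are $\sigma(A)_i:=a_i^\top(A^\top A)^{-1}a_i$. Lewis weights are a fixed point of rescaling the rows and recomputing these scores.

\begin{definition}[$\ell_p$-Lewis weights]
For non-degenerate $A$ and $0<p<\infty$, the vector $\sigma_p(A)$ is the unique $w\in\R^m_{>0}$ with $w=\sigma(W^{\frac12-\frac1p}A)$, where $W=\mathrm{Diag}(w)$.
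\end{definition}

Leverage scores are given by linear algebra, so they can be computed in polylogarithmic parallel time. The fast algorithms for Lewis weights compute them over and over, and the number of sequential repetitions is polynomial in $p$. Recent work has steadily lowered the degree of this polynomial~\cite{FLPS22,GSZ26,Pad26}. One might hope to remove the polynomial altogether by using more than leverage scores. For instance, a full Newton step also takes polylogarithmic parallel time, and for a quadratic objective it eliminates all dependence on the condition number. This leads to the question we address.
\begin{center}
\emph{Can any parallel algorithm, using any operations at all,\\ estimate $\sigma_p(A)$ without a polynomial dependence on $p$?}
\end{center}
We show that such an algorithm would parallelize all of computation.

\subsection{Prior work}

We use two of the notions of accuracy studied by Gribling, Sidford, and Zhang~\cite{GSZ26}.

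\begin{definition}[Approximate Lewis weights]
A vector $w\in\R^m_{>0}$ is
\begin{itemize}
\item an \emph{$\eps$-estimate} if $(1-\eps)\sigma_p(A)\le w\le(1+\eps)\sigma_p(A)$;
\item a \emph{one-sided $\eps$-approximation} if $\sigma(W^{\frac12-\frac1p}A)\le(1+\eps)w$ and $\|w\|_1\le(1+\eps)n$.
\end{itemize}
In the second notion we allow $p=\infty$, with $1/p=0$.
\end{definition}

For $p<4$, Cohen and Peng~\cite{CP15} obtain $\eps$-estimates from a contracting iteration. For $p\ge4$, Fazel, Lee, Padmanabhan, and Sidford~\cite{FLPS22} use $O(p^3\log(mp/\eps))$ leverage score computations. The bound was improved to $O(p^2\log(m/\eps))$ in~\cite{GSZ26}, which also asks for control of the range of the row scalings, since this affects the bit precision. Padmanabhan~\cite{Pad26} then showed that the plain fixed-point iteration needs only $O(p\log(mp/\eps))$ computations, and reports that Li Chen found this independently. One-sided approximations take $O(\eps^{-1}\log(m/n))$ computations~\cite{Lee16,CCLY19}. For John ellipsoids, Li et al.~\cite{LYJ+26} obtain a doubly logarithmic dependence on $1/\eps$ after a setup phase whose length depends on the instance.

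The closest hardness results concern linear programming. Solving a linear program exactly is $\PP$-hard~\cite{DLR79}, even for packing programs~\cite{TX98}. On the other hand, Luby and Nisan~\cite{LN93} approximate packing programs to a factor $1+\eps$ in depth polynomial in $1/\eps$ and polylogarithmic in the input size, and depth $\widetilde O(\eps^{-2})$ is possible~\cite{MRWZ16}.

Interactive proofs give hardness that tolerates some error. The value of a public-coin proof with a small-space verifier is the value of a linear program, and Fortnow and Lund~\cite{FL93} gave such proofs for all of $\PP$; see also~\cite{GKR15}. Kalai, Raz, and Regev~\cite{KRR16} used no-signaling proofs to show that approximating a general linear program over a fixed polyhedron is $\PP$-hard under polylogarithmic-space reductions. The idea of passing from algebraic proof systems to linear programs comes from these works. To obtain a lower bound in terms of $p$, we need a program of a special form whose tolerance to error depends on the depth of the computation and only logarithmically on its size.

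\subsection{Our results}

A \emph{$(T,S)$-circuit} $C$, for $T\ge1$ and $S\ge16$, has layers $0,\dots,T$ of $S$ nodes each. The nodes of layer $0$ hold given bits. Every other node applies a function $\{0,1\}^2\to\{0,1\}$ to two nodes of the previous layer. The first node of layer $T$ is the output, and its bit is $\val(C)$. For a vector $w$ and an index set $J$, let $\avg_J(w):=\frac1{|J|}\sum_{i\in J}w_i$.

Our main result is an unconditional simulation of circuits by Lewis weights.

\begin{theorem}\label{thm:main}
Given a $(T,S)$-circuit $C$, one can construct in work space $O(\log m)$ a non-degenerate matrix $A\in\{0,\pm1\}^{m\times n}$, a set $J\subseteq[m]$, and an integer $p_0$, where
\[
TS\le m\le (T\log S)^{O(\log S/\log\log S)}
\qquad\text{and}\qquad
p_0=O(T^2\log^2S\,\log m),
\]
with the following property. For every $p\in[p_0,\infty]$, every one-sided $(1/p_0)$-approximation $w$ satisfies
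\begin{equation}\label{eq:gap}
\avg_J(w)\ge0.9\ \text{ if }\val(C)=1,
\qquad
\avg_J(w)\le0.1\ \text{ if }\val(C)=0 .
\end{equation}
In particular, \eqref{eq:gap} holds for $w=\sigma_p(A)$ whenever $p_0\le p<\infty$.
\end{theorem}

To state the consequences, consider a problem with input length $\nu$ and a parameter $\lambda\le\nu$. Its \emph{depth exponent} is the infimum of the $\theta\ge0$ for which it has a parallel algorithm of depth $\lambda^\theta\polylog\nu$ and work $2^{\polylog\nu}$. Let $\tcirc$ be the depth exponent of evaluating $(T,S)$-circuits, with parameter $T$. Let $\tlewis$ be that of computing $\frac12$-estimates for integer matrices, where the parameter is an integer $p\ge4$ given in unary.

Evaluating layer by layer shows $\tcirc\le1$, and we know of no better bound. If $\tcirc<1$, then every sequential algorithm has a polynomial parallel speedup with quasi-polynomial work. This would include the repeated squaring behind time-lock puzzles~\cite{RSW96}.

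\begin{theorem}\label{thm:exponent}
$\tcirc/2\le\tlewis\le\tcirc$.
\end{theorem}

Thus, if $\tcirc=1$, estimating Lewis weights requires depth $p^{1/2-o(1)}$. The same bound then applies to the number of rounds of any method whose rounds have polylogarithmic depth, such as leverage score computations or Newton steps. The upper bound in Theorem~\ref{thm:exponent} shows that a hypothesis is unavoidable, because $\tlewis>0$ holds if and only if $\tcirc>0$.

Our construction also applies to two classical problems in which $1/\eps$ plays the role of $p$. Let $\rho(A)$ be the radius of the ball with the same volume as the smallest ellipsoid containing $\pm a_1,\dots,\pm a_m$.

\begin{theorem}\label{thm:john}
Take $1/\eps$, given in unary, as the parameter.
\begin{enumerate}
\item[(a)] Approximating $\rho(A)$ within a factor $1+\eps$ has depth exponent at least $\tcirc/2$. So does computing a one-sided $\eps$-approximation for $p=\infty$.
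\item[(b)] Approximating $\max\{\mathbf 1^\top y: By\le\mathbf 1,\ y\ge0\}$ within a factor $1+\eps$, for a $\{0,1\}$ matrix $B$, has depth exponent at least $\tcirc$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Problem & Earlier upper bounds (rounds) & Depth lower bound if $\tcirc=1$\\ \hline\hline
Lewis weights, $\frac12$-estimate & $p^3$ \cite{FLPS22}, $p^2$ \cite{GSZ26}, $p$ \cite{Pad26} & $p^{1/2-o(1)}$ (Theorem~\ref{thm:exponent})\\ \hline
John ellipsoid & $\eps^{-1}$ \cite{CCLY19} & $\eps^{-1/2+o(1)}$ (Theorem~\ref{thm:john})\\ \hline
Packing linear program & $\eps^{-2}$ \cite{MRWZ16} & $\eps^{-1+o(1)}$ (Theorem~\ref{thm:john})\\ \hline
\end{tabular}
\caption{Bounds on parallel time, with polylogarithmic factors omitted.}
\end{table}

We can also place the problem among the standard complexity classes. Let $\Gap$ be the following promise problem: given a non-degenerate $A\in\{0,\pm1\}^{m\times n}$, an integer $p\ge4$, and $J\subseteq[m]$, distinguish $\avg_J(\sigma_p(A))\ge0.9$ from $\avg_J(\sigma_p(A))\le0.1$.

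\begin{theorem}\label{thm:classes}\leavevmode
\begin{enumerate}
\item[(a)] A language is in $\NC$ if and only if it reduces in logarithmic space to instances of $\Gap$ with $p\le\polylog m$.
\item[(b)] With $p$ in unary, $\Gap$ is complete for $\PP$ under reductions that use space $O(\log^2\nu/\log\log\nu)$ on inputs of length $\nu$. If it is in $\NC$, then the $\NC$ hierarchy collapses and $\mathsf{PSPACE}=\mathsf{EXP}$.
\item[(c)] With $p$ in binary, $\Gap$ is $\PP$-hard under logarithmic-space reductions.
\end{enumerate}
\end{theorem}

The upper bounds in Theorems~\ref{thm:exponent} and~\ref{thm:classes} require an algorithm whose numbers stay short. We obtain one by rounding the iteration analyzed in~\cite{Pad26}. This also bounds the range of the scalings, as asked in~\cite{GSZ26}.

\begin{theorem}\label{thm:upper}
For $p\ge4$ and $0<\eps<1$, Algorithm~\ref{alg} computes an $\eps$-estimate from $O(p\log(mp/\eps))$ evaluations of $\sigma(DA)$. Every $D$ is diagonal with entries in $\{\delta,2\delta,\dots,1\}$, where $\delta=\Theta(\eps^2/(p^3m^2))$. All evaluations but the last may have additive error $\delta$ in each coordinate.
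\end{theorem}

\subsection{Approach}

The matrix in Theorem~\ref{thm:main} has rows of equal length, among which an orthogonal basis is hidden. The choice of this basis encodes the computation of $C$. We obtain the matrix from a hypergraph with a perfect matching, by replacing each edge with a Hadamard matrix. A trace inequality shows that the Lewis weights give a fractional perfect matching of the hypergraph, up to an average error of $O(\sqrt{\log(m)/p})$ per vertex. It therefore suffices to build a hypergraph in which every fractional perfect matching with average error about $1/T$ determines $\val(C)$.

The natural hypergraph has one edge for each gate and each pair of possible inputs. It does not have this property. A gate is wrong when either input is wrong, so the weight on wrong edges can double at every layer. This forces $p=2^{\Theta(T)}$, which is consistent with an algorithm of depth $O(\log p)$.

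We prevent the doubling by working with low-degree extensions of the layers, as in the sum-check protocol~\cite{LFKN92} and its use for circuits~\cite{FL93,GKR15}. An edge now specifies the restriction of a polynomial to a line. A wrong restriction is wrong at almost every point of the line, a property known as smoothness in the study of label cover~\cite{Kho02}. We encode values by the Hadamard code, and we let consecutive steps cover complementary sets of vertices, in the manner of set cover gadgets~\cite{LY94}. A wrong edge then has \emph{almost half} of its incoming bits wrong and \emph{at most half} of its outgoing bits wrong. The two halves cancel. Over $M=O(T\log S)$ steps the wrong weight grows by a factor of only $1+O(1/M)$ per step, so the errors add up instead of multiplying.

\subsection{Preliminaries: organization and notation}

Section~\ref{sec:framework} turns hypergraphs into Lewis weight instances, and Section~\ref{sec:construction} builds the hypergraph for Theorem~\ref{thm:main}. Section~\ref{sec:algorithm} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:consequences} derives Theorems~\ref{thm:exponent}--\ref{thm:classes}.

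\paragraph{General notation.}
Inequalities and powers of vectors are entrywise, $\log$ has base $2$, and $\widetilde O$ hides factors polylogarithmic in the input length. Leverage scores lie in $(0,1]$, sum to $n$, and do not change when $A$ is multiplied on the right by an invertible matrix.

\paragraph{Parallel computation.}
A \emph{parallel algorithm} is a family of fan-in two Boolean circuits, indexed by the input dimensions and the parameter, and constructible in space logarithmic in their size. Its \emph{work} is its size. The class $\NC^i$ allows polynomial work and depth $O(\log^i\nu)$, and $\NC=\bigcup_i\NC^i$. We use the following standard facts~\cite{Coo85,GHR95}.
\begin{itemize}
\item A computation in space $s\ge\log\nu$ has depth $O(s^2)$ and work $2^{O(s)}$. Problems in $\NC^i$ can be solved in space $O(\log^i\nu)$.
\item Determinants, iterated sums, and iterated products of integers are in $\NC^2$.
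\item A circuit of size $s$ and depth at most $T$, together with its input, can be rewritten in logarithmic space as a $(T,O(s))$-circuit, by recomputing every gate in every layer.
\end{itemize}

\section{Rigid hypergraph framework}\label{sec:framework}

In this section we identify the property of a hypergraph that lets Lewis weights reveal a bit. Throughout, $\cH$ is a hypergraph on $[n]$ whose edges all have the same size $K$, a power of two. For edge weights $y\in\R^{\cH}_{\ge0}$, define the \emph{loads} and the \emph{defect} by
\[
\ell_j(y):=\sum_{e\ni j}y_e,\qquad \defect(y):=\frac1n\sum_{j\in[n]}|\ell_j(y)-1| .
\]
A \emph{perfect matching} is a set of edges that partitions $[n]$.

\begin{definition}[Rigidity]
Let $\cZ\subseteq\cH$ be nonempty, let $\beta\in\{0,1\}$, and let $\Lambda$ be a positive integer. The pair $(\cH,\cZ)$ is \emph{$\Lambda$-rigid with value $\beta$} if $\cH$ has a perfect matching and
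\[
|\avg_{\cZ}(y)-\beta|\le\Lambda\cdot\defect(y)\qquad\text{for all }y\in\R^{\cH}_{\ge0}.
\]
\end{definition}

The matrix $A(\cH)\in\{0,\pm1\}^{m\times n}$ has $K$ rows for each edge $e$, so $m=K|\cH|$. These rows are zero outside the columns in $e$. On those columns they form the Hadamard matrix $\big((-1)^{\langle u,u'\rangle}\big)_{u,u'\in\F_2^{\log K}}$.

The vectors $b_i:=a_i/\sqrt K$ have unit length, and those belonging to an edge $e$ form an orthonormal basis of $\R^e$. Hence $A(\cH)$ is non-degenerate whenever the edges cover $[n]$. Moreover, the vectors belonging to a perfect matching form an orthonormal basis of $\R^n$.

For $v\in\R^m_{\ge0}$, let $G(v):=\sum_iv_ib_ib_i^\top$, and let $y(v)_e$ be the average of $v$ over the rows of $e$. Every nonzero entry of $b_i$ has square $1/K$, so
\begin{equation}\label{eq:diag}
G(v)_{jj}=\ell_j(y(v))\qquad\text{for all }j\in[n].
\end{equation}

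\begin{proposition}\label{prop:rigid-to-lewis}
Let $(\cH,\cZ)$ be $\Lambda$-rigid with value $\beta$. Let $J$ be the set of rows of $A(\cH)$ that belong to edges of $\cZ$, and let $p_0:=2^{14}\Lambda^2\lceil\log(2m)\rceil$. For every $p\in[p_0,\infty]$, every one-sided $(1/p_0)$-approximation $w$ for $A(\cH)$ has $\avg_J(w)\ge0.9$ if $\beta=1$, and $\avg_J(w)\le0.1$ if $\beta=0$.
\end{proposition}

The proposition rests on the following lemma, in which $w$ need not respect any symmetry of the matrix.

\begin{lemma}\label{lem:defect}
Suppose that $\cH$ has a perfect matching and $p\in[4,\infty]$. Let $w$ be a one-sided $\eps$-approximation for $A(\cH)$, and let $v:=w^{1-2/p}$. If $\eta:=\eps+\frac1p\ln\frac mn\le\frac14$, then $\defect(y(v))\le4\sqrt\eta$.
\end{lemma}

\begin{proof}
Write $G=G(v)$ and $\ell_j=\ell_j(y(v))$. H\"older's inequality gives
\[
\tr G=\sum_iw_i^{1-2/p}\le m^{2/p}\big((1+\eps)n\big)^{1-2/p}\le e^{2\eta}n .
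\]
The $i$th leverage score of $W^{\frac12-\frac1p}A(\cH)$ is $v_i\,b_i^\top G^{-1}b_i$. Hence $b_i^\top G^{-1}b_i\le(1+\eps)w_i^{2/p}$. Let $I$ be the set of $n$ rows of a perfect matching. They form an orthonormal basis, so by concavity of $x\mapsto x^{2/p}$,
\[
\tr G^{-1}=\sum_{i\in I}b_i^\top G^{-1}b_i\le(1+\eps)\sum_{i\in I}w_i^{2/p}\le(1+\eps)^{1+2/p}n\le e^{2\eta}n .
\]
We have $e^{2\eta}\le1+4\eta\le2$. Since $G$ is positive definite, \eqref{eq:diag} gives $(G^{-1})_{jj}\ge1/G_{jj}=1/\ell_j$. Therefore
\[
\sum_j\frac{(\ell_j-1)^2}{\ell_j}=\sum_j\Big(\ell_j+\frac1{\ell_j}-2\Big)\le\tr G+\tr G^{-1}-2n\le8\eta n .
\]
Finally $\sum_j\ell_j=\tr G\le2n$, and Cauchy--Schwarz gives $\sum_j|\ell_j-1|\le\sqrt{8\eta n\cdot2n}=4n\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid-to-lewis}]
In Lemma~\ref{lem:defect} we have $\eta\le(1+\ln m)/p_0\le2^{-14}\Lambda^{-2}$, so $\defect(y(v))\le1/(32\Lambda)$. Since $\avg_J(v)=\avg_{\cZ}(y(v))$, rigidity gives $|\avg_J(v)-\beta|\le1/32$.

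If $\beta=1$, then by Jensen's inequality $\avg_J(w)\ge\avg_J(v)^{1/(1-2/p)}\ge(31/32)^2>0.9$. If $\beta=0$, we use $w_i\le2n\le2m$ to get $w_i=v_iw_i^{2/p}\le(2m)^{2/p_0}v_i\le2v_i$. Hence $\avg_J(w)\le1/16<0.1$.
\end{proof}

As a first example we analyze the gate-by-gate hypergraph. It has polynomial size, but our bound on its rigidity parameter is exponential. It is used only for Theorem~\ref{thm:classes}(c).

\begin{lemma}\label{lem:naive}
From a $(T,S)$-circuit $C$ one can construct in logarithmic space a pair $(\cH,\cZ)$ on $n$ vertices that is $(2^{T+2}n)$-rigid with value $\val(C)$.
\end{lemma}

\begin{proof}
Append a final node, both of whose inputs are the output node of $C$. Each wire $\omega$ gets two vertices, $(\omega,0)$ and $(\omega,1)$. A node of layer $0$ has one label, which outputs its bit. Any other node $g$ has four labels $(c_1,c_2)\in\{0,1\}^2$, with output $g(c_1,c_2)$.

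There is one edge for each node and label. It contains $(\omega_i,c_i)$ for the incoming wires $\omega_1,\omega_2$. It contains $(\omega,1-c)$ for every outgoing wire $\omega$, where $c$ is the output of the label. It also contains a set of vertices private to the node, which brings its size to the least power of two $K\ge2S+3$. This private set is nonempty. The edges of the true labels form a perfect matching. Let $\cZ$ consist of the edge of the final node with label $(1,1)$.

Fix $y\ge0$ and put $\Delta=n\defect(y)$. Let $Y_g$ be the total weight of the edges of $g$, which is the load of each of its private vertices. Let $E_g$ be the weight of its false labels. Consider a wire $\omega$ from $g$ to $g'$ whose true bit is $c$. The vertex $(\omega,1-c)$ lies in the true edge of $g$ and in every edge of $g'$ that is wrong about $\omega$. The latter edges therefore have total weight at most
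\[
\ell_{(\omega,1-c)}(y)-(Y_g-E_g)\le E_g+\Delta .
\]
Summing over the two incoming wires, induction gives $E_g\le(2^{t+1}-2)\Delta$ in layer $t$. At the final node $g$ we get $|\avg_{\cZ}(y)-\val(C)|\le E_g+|Y_g-1|\le2^{T+2}\Delta$.
\end{proof}

\section{A rigid hypergraph based on low-degree polynomials}\label{sec:construction}

In this section we bring the rigidity parameter down from exponential to nearly linear in the depth.

\begin{proposition}\label{prop:construction}
From a $(T,S)$-circuit $C$ one can construct a pair $(\cH,\cZ)$ and an integer $\Lambda=O(T\log S)$ such that the pair is $\Lambda$-rigid with value $\val(C)$. The number $m=K|\cH|$ satisfies $TS\le m\le(T\log S)^{O(\log S/\log\log S)}$, and the construction uses space $O(\log m)$. The numbers $m,n,K,\Lambda$ depend only on $T$ and $S$.
\end{proposition}

We first rewrite $C$ as a sequence of polynomials, each determined by restrictions of its predecessor to lines (Section~\ref{sec:lines}). We then encode this sequence as a hypergraph (Section~\ref{sec:hyper}).

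\subsection{From circuits to line programs}\label{sec:lines}

Let $\F$ be the field with $q$ elements, where $q$ is a power of two, and let $d<q$. A \emph{label} is a pair $Q=(Q_1,Q_2)$ of univariate polynomials over $\F$ of degree at most $d$. The set $\cQ$ of labels has size $q^{2(d+1)}$.

A \emph{line in direction $i$} in $\F^\kappa$ is obtained by fixing all coordinates but the $i$th. A label defines the function $r\mapsto Q(r):=(Q_1(r_i),Q_2(r_i))\in\F^2$ on such a line. Two distinct labels agree on at most $d$ of its $q$ points.

\begin{definition}[Line program]
A \emph{line program} of length $M$ and degree $d$ consists of functions $f_0,\dots,f_M\colon\F^\kappa\to\F^2$, directions $i_0,\dots,i_M\in[\kappa]$, and rules $\varphi_0,\dots,\varphi_{M-1}\colon\F^\kappa\times\cQ\to\F^2$. Both components of each $f_t$ must be polynomials of degree at most $d$ in every variable. Writing $L_t(r)$ for the line through $r$ in direction $i_t$, we also require
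\begin{equation}\label{eq:rule}
f_{t+1}(r)=\varphi_t\big(r,\ f_t|_{L_t(r)}\big)\qquad\text{for all }r\in\F^\kappa,\ 0\le t<M .
\end{equation}
The program \emph{has value} $\beta\in\{0,1\}$ if $f_M$ is the constant $(\beta,\beta)$.
\end{definition}

Our reduction will evaluate only $f_0$, the directions, and the rules. The functions $f_1,\dots,f_M$ appear only in the analysis. The next lemma is the arithmetization of~\cite{FL93,GKR15}, arranged so that every step uses a single axis-parallel line.

\begin{lemma}\label{lem:program}
Let $C$ be a $(T,S)$-circuit. Let $h\ge2$ and $k$ be integers with $h^k\ge S$, and let $q>d:=2(h-1)$. There is a line program on $\F^{3k}$ of length $M=(4k+1)T$, degree $d$, and value $\val(C)$. Given $C$, its function $f_0$, its directions, and its rules can be evaluated in space $O((k+h)\log q+\log T)$.
\end{lemma}

\begin{proof}
Fix $\Omega\subseteq\F$ of size $h$. Pad every layer with duplicate nodes so that its nodes are indexed by $\Omega^k$. Replace every node of the last layer by a duplicate of the output node. For $u\in\Omega^k$ and $z\in\F^k$, let
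\[
\chi_u(z):=\prod_{i\in[k]}\ \prod_{c\in\Omega\setminus\{u_i\}}\frac{z_i-c}{u_i-c}.
\]
This polynomial has degree $h-1$ in each variable, and on $\Omega^k$ it is the indicator of $u$. Let $V_s(z):=\sum_u\val(s,u)\chi_u(z)$, where $\val(s,u)$ is the bit at node $u$ of layer $s$. Since $\sum_u\chi_u=1$, the polynomial $V_T$ is the constant $\val(C)$.

Write points of $\F^{3k}$ as $r=(z,x,x')$ with $z,x,x'\in\F^k$, and set $f_0(r)=(V_0(z),V_0(z))$. For each $s\in[T]$, writing $V=V_{s-1}$, the following $4k+1$ steps transform $(V(z),V(z))$ into $(V_s(z),V_s(z))$.

\emph{Splitting.} For $i=1,\dots,k$, use the direction $z_i$ and the rule $(r,Q)\mapsto(Q_1(x_i),Q_2(x'_i))$. After the $i$th step the function is
\[
\big(V(x_1,\dots,x_i,z_{i+1},\dots,z_k),\ V(x'_1,\dots,x'_i,z_{i+1},\dots,z_k)\big).
\]
After $k$ steps it is $(V(x),V(x'))$.

\emph{Applying the gates.} Let node $u$ of layer $s$ have inputs $u',u''$, and write its gate as a multilinear polynomial $g_u$ over $\F_2\subseteq\F$. Use the direction $z_1$ and the rule that returns two copies of $\sum_u\chi_u(z)\chi_{u'}(x)\chi_{u''}(x')\,g_u(Q(r))$. Both components of the new function equal
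\[
\Gamma(z,x,x'):=\sum_{u\in\Omega^k}\chi_u(z)\,\chi_{u'}(x)\,\chi_{u''}(x')\,g_u\big(V(x),V(x')\big).
\]

\emph{Summing.} For each of the $2k$ coordinates of $(x,x')$ in turn, use that direction and the rule $(r,Q)\mapsto\sum_{c\in\Omega}(Q_1(c),Q_2(c))$. At the end both components equal
\[
\sum_{x,x'\in\Omega^k}\Gamma(z,x,x')=\sum_u\chi_u(z)\,g_u\big(V(u'),V(u'')\big)=V_s(z).
\]

Every function above has degree at most $2(h-1)$ in each variable. We take $z_1$ as the final direction $i_M$. Evaluating $f_0$ or a rule requires $O(k+h)$ field elements and a constant number of pointers into $C$. An irreducible polynomial defining $\F$ can be found by exhaustive search in space $O(\log q)$.
\end{proof}

\subsection{From line programs to rigid hypergraphs}\label{sec:hyper}

Fix a line program of length $M\ge1$ with value $\beta$. Let $N:=q^{\kappa-1}$ be the number of lines in one direction. Let $\Xi$ be the set of all $q^2$ maps $\xi\colon\F^2\to\F_2$ that are linear over $\F_2$. For distinct $c,c'\in\F^2$, exactly half of the $\xi\in\Xi$ have $\xi(c)\ne\xi(c')$.

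The hypergraph $\cH$ has two kinds of vertices.
\begin{itemize}
\item There is a \emph{link vertex} $(t,r,\xi,b)$ for each $t\in[M]$, $r\in\F^\kappa$, $\xi\in\Xi$, and $b\in\F_2$.
\item For each $0\le t\le M$ and each line $L$ in direction $i_t$, there are \emph{private vertices} of $(t,L)$. Their number is $3q^3$ if $t\in\{0,M\}$, and $2q^3$ otherwise.
\end{itemize}
For each such pair $(t,L)$, call the label $f_t|_L$ \emph{true} and all other labels \emph{false}. If $t\ge1$, there is an edge $e(t,L,Q)$ for every $Q\in\cQ$. If $t=0$, there is an edge only for the true label. The edge $e(t,L,Q)$ consists of
\begin{enumerate}
\item[(i)] the private vertices of $(t,L)$;
\item[(ii)] if $t\ge1$, the $q^3$ vertices $\big(t,\ r,\ \xi,\ \xi(Q(r))\big)$ for $r\in L$ and $\xi\in\Xi$;
\item[(iii)] if $t<M$, the $q^3$ vertices $\big(t+1,\ r,\ \xi,\ 1+\xi(\varphi_t(r,Q))\big)$ for $r\in L$ and $\xi\in\Xi$.
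\end{enumerate}
Every edge has size $K=4q^3$, a power of two. Let $\cZ$ consist of the $N$ edges $e(M,L,Q)$ in which $Q$ is the constant $(1,1)$.

\begin{lemma}\label{lem:matching}
The edges with true labels form a perfect matching. In particular, $n=4q^3N(M+1)$.
\end{lemma}

\begin{proof}
Every private vertex lies in exactly one true edge. Now fix $t\in[M]$, $r$, and $\xi$. Only two true edges contain a vertex of the form $(t,r,\xi,b)$. The true edge of $(t,L_t(r))$ contains the one with $b=\xi(f_t(r))$. By~\eqref{eq:rule}, the true edge of $(t-1,L_{t-1}(r))$ contains the one with $b=1+\xi(f_t(r))$. The formula for $n$ follows because there are $N(M+1)$ true edges.
\end{proof}

The next lemma is the main step. It shows that the weight on false labels is hardly amplified from one step to the next.

\begin{lemma}\label{lem:rigid}
If $q\ge2dM$, then $(\cH,\cZ)$ is $16(M+1)$-rigid with value $\beta$.
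\end{lemma}

\begin{proof}
Fix $y\ge0$ and write $\ell_j=\ell_j(y)$. Define the total and the false weight per line at step $t$ by
\[
Y_t:=\frac1N\sum_{L}\sum_{Q}y_{e(t,L,Q)},\qquad
E_t:=\frac1N\sum_{L}\sum_{Q\text{ false}}y_{e(t,L,Q)} .
\]
By construction $E_0=0$. For $t\in[M]$, consider the set of $Nq^3$ link vertices
\[
U_t:=\big\{\big(t,r,\xi,1+\xi(f_t(r))\big): r\in\F^\kappa,\ \xi\in\Xi\big\}.
\]
Let $\Pi_t$ be the set of all private vertices of step $t$, and put
\[
\lambda_t:=\frac1{Nq^3}\sum_{j\in U_t}|\ell_j-1|,\qquad
\pi_t:=\frac1{Nq^3}\sum_{j\in\Pi_t}|\ell_j-1| .
\]
The sets $U_t$ and $\Pi_t$ are all disjoint, so Lemma~\ref{lem:matching} gives
\begin{equation}\label{eq:budget}
\sum_{t=1}^M\lambda_t+\sum_{t=0}^M\pi_t\le4(M+1)\defect(y).
\end{equation}
Each pair $(t,L)$ has at least $2q^3$ private vertices, all with load $\sum_Qy_{e(t,L,Q)}$. By the triangle inequality,
\begin{equation}\label{eq:total}
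2\,|Y_t-1|\le\pi_t .
\end{equation}

Fix $t\in[M]$ and put $\mu:=d/q$. We count how many vertices of $U_t$ lie in each edge.
\begin{itemize}
\item A false edge $e(t,L,Q)$ contains one vertex of $U_t$ for each pair $(r,\xi)$ with $r\in L$ and $\xi(Q(r))\ne\xi(f_t(r))$. We have $Q(r)\ne f_t(r)$ for at least $q-d$ points $r\in L$. So the edge contains at least $(1-\mu)q^3/2$ vertices of $U_t$.
\item An edge $e(t-1,L,Q)$ contains one vertex of $U_t$ for each pair $(r,\xi)$ with $r\in L$ and $\xi(\varphi_{t-1}(r,Q))=\xi(f_t(r))$. If $Q$ is true, this holds for all $q^3$ pairs. If $Q$ is false, it holds for at least $q^3/2$ pairs.
\end{itemize}
The average load on $U_t$ equals $\frac1{Nq^3}\sum_ey_e\,|e\cap U_t|$, and it is at most $1+\lambda_t$. Since $y\ge0$, we obtain
\[
\frac{1-\mu}2E_t+(Y_{t-1}-E_{t-1})+\frac12E_{t-1}\le1+\lambda_t .
\]
Rearranging and applying~\eqref{eq:total} gives
\[
(1-\mu)E_t\le E_{t-1}+\pi_{t-1}+2\lambda_t .
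\]
Since $E_0=0$ and $(1-\mu)^M\ge1-\mu M\ge\frac12$, it follows that $E_M\le2\sum_{t=1}^M(\pi_{t-1}+2\lambda_t)$. Together with~\eqref{eq:budget} and~\eqref{eq:total}, this yields
\[
E_M+|Y_M-1|\le16(M+1)\defect(y).
\]
If $\beta=1$, then $\cZ$ is the set of true edges of step $M$, so $\avg_{\cZ}(y)=Y_M-E_M$. If $\beta=0$, then all edges of $\cZ$ are false, so $0\le\avg_{\cZ}(y)\le E_M$. In both cases $|\avg_{\cZ}(y)-\beta|\le E_M+|Y_M-1|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:construction}]
Take
\[
h=\big\lceil\sqrt{\log S}\,\big\rceil,\qquad k=\lceil\log S/\log h\rceil,\qquad d=2(h-1),\qquad M=(4k+1)T,
\]
and let $q$ be the least power of two with $q\ge2dM$. Then $k+h=O(\log S/\log\log S)$ and $q=O(T\log^2S)$. Lemmas~\ref{lem:program} and~\ref{lem:rigid} give a $\Lambda$-rigid pair with value $\val(C)$, where $\Lambda=16(M+1)=O(T\log S)$. Its size satisfies
\[
TS\le Mq^k\le n\le m\le4q^3\cdot(M+1)\cdot q^{3k-1}\cdot q^{2(d+1)}=q^{O(k+h)} .
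\]
To list the edges and their vertices, we enumerate points and labels and evaluate $f_0$ and the rules. This takes space $O((k+h)\log q)$. That is $O(\log m)$, because $m\ge q^k$ and $m\ge|\cQ|\ge q^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:rigid-to-lewis} to the pair from Proposition~\ref{prop:construction}. Then $p_0=O(\Lambda^2\log m)=O(T^2\log^2S\log m)$. Each entry of $A(\cH)$ can be computed from $\cH$ in space $O(\log m)$. For finite $p$, the vector $\sigma_p(A)$ is itself a one-sided $(1/p_0)$-approximation.
\end{proof}

\section{An algorithm with bounded scalings}\label{sec:algorithm}

In this section we prove Theorem~\ref{thm:upper}. The algorithm is the fixed-point iteration with every scaling rounded upward to a grid. Write $\bar w=\sigma_p(A)$ and $\gamma=1-2/p$. For $u\in\R^m_{>0}$, define
\[
\Psi(u):=\sum_i\bar w_i\ln\frac{\bar w_i}{n\,u_i/\|u\|_1}.
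\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Fixed-point iteration on a grid}\label{alg}
\KwIn{non-degenerate $A\in\R^{m\times n}$, $p\ge4$, $0<\eps<1$}
Let $\delta$ be the largest power of two that is at most $\eps^2/(32p^3m^2)$. Set $R=\lceil\frac p2\ln\frac1\delta\rceil$ and $D=I$.\;
\For{$t=1,\dots,R$}{
Compute $s$ with $\|s-\sigma(DA)\|_\infty\le\delta$.\;
For each $i$, set $D_{ii}$ to the least $x\in\{\delta,2\delta,\dots,1\}$ with $x^{2p/(p-2)}\ge\min\{1,s_i+\delta\}$.\;
}
Return $\widehat w$, where $\widehat w_i=\big(\sigma(DA)_i/D_{ii}^2\big)^{p/2}$.\;
\end{algorithm}

The analysis uses Padmanabhan's contraction lemma, whose short proof we recall in Appendix~\ref{app}.

\begin{lemma}[Lemma 2.1 of \cite{Pad26}]\label{lem:contraction}
For $p>2$ and $u\in\R^m_{>0}$, we have $\Psi\big(\sigma(\mathrm{Diag}(u)^{\gamma/2}A)\big)\le\gamma\,\Psi(u)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
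Associate with $D$ the vector $u$ with $u_i=D_{ii}^{2/\gamma}$. Consider one iteration. Let $\tau=\sigma(DA)$, and let $u'$ be the vector associated with the new scaling. Since $\tau_i\le\min\{1,s_i+\delta\}$, we have $u'\ge\tau$. Since $2<2/\gamma\le4$, the map $x\mapsto x^{2/\gamma}$ is $4$-Lipschitz on $[0,1]$. The minimality of the new entry therefore gives $u'_i\le s_i+\delta+4\delta\le\tau_i+6\delta$. Thus $n\le\|u'\|_1\le n+6m\delta$, and Lemma~\ref{lem:contraction} gives
\[
\Psi(u')\le\Psi(\tau)+n\ln\frac{\|u'\|_1}{n}\le\gamma\,\Psi(u)+6m\delta .
\]
Initially $\Psi(\mathbf 1)\le n\ln(m/n)\le m$. The final vector $u$ therefore satisfies
\[
\Psi(u)\le m\gamma^R+3pm\delta\le4pm\delta\le\frac{\eps^2}{8p^2m}.
\]
By Pinsker's inequality, $\|u-\bar w\|_1\le\sqrt{2n\Psi(u)}+6m\delta\le\eps/p$.

We finish with a trace bound of the kind used in~\cite{GSZ26}. Let $G=A^\top D^2A=\sum_iu_i^\gamma a_ia_i^\top$ and $\bar G=\sum_i\bar w_i^\gamma a_ia_i^\top$. The fixed-point equation says that $a_i^\top\bar G^{-1}a_i=\bar w_i^{1-\gamma}$. Using $|x^\gamma-1|\le|x-1|$ for $x\ge0$, we get
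\[
\big\|\bar G^{-1/2}(G-\bar G)\bar G^{-1/2}\big\|\le\sum_i|u_i^\gamma-\bar w_i^\gamma|\,\bar w_i^{1-\gamma}\le\|u-\bar w\|_1\le\frac\eps p .
\]
Since $\widehat w_i=(a_i^\top G^{-1}a_i)^{p/2}$, the ratio $\widehat w_i/\bar w_i$ lies between $(1+\eps/p)^{-p/2}\ge1-\eps$ and $(1-\eps/p)^{-p/2}\le(1-\eps/2)^{-1}\le1+\eps$.
\end{proof}

\begin{lemma}\label{lem:boolean}
For a non-degenerate integer matrix and an integer $p\ge4$ in unary, of total length $\nu$, a $\frac12$-estimate can be computed with polynomial work and depth $p\cdot\polylog\nu$.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg} with $\eps=1/4$. Then $1/\delta$ is polynomial in $\nu$, and $R=O(p\log\nu)$. In every round the entries of $D$ have $O(\log\nu)$ bits. So $s=\sigma(DA)$ can be computed exactly in $\NC^2$, by Cramer's rule. For all grid points $x$ in parallel we test whether $x^{2p}\ge\min\{1,s_i+\delta\}^{p-2}$. This compares two rationals of polynomial length. At the end we compute $\widehat w_i^2$ exactly and take its square root to relative error $1/10$ from its leading bits.
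\end{proof}

\section{Consequences for parallel complexity}\label{sec:consequences}

In this section we combine the reduction with the algorithm. A $\frac12$-estimate decides $\Gap$, since its average on $J$ is at least $0.45$ in one case and at most $0.15$ in the other. In Theorem~\ref{thm:main} and Proposition~\ref{prop:construction} we have $\log m=\polylog(TS)$. Those constructions therefore have depth $\polylog(TS)$ and work $2^{\polylog(TS)}$.

\subsection{Lewis weights}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Let $\theta>\tlewis$. Given a $(T,S)$-circuit, build the instance of Theorem~\ref{thm:main} with $p=p_0$. Its length $\nu$ satisfies $\log\nu=\polylog(TS)$. Compute a $\frac12$-estimate and compare its average on $J$ with $0.3$. This evaluates the circuit with quasi-polynomial work and depth $p_0^\theta\polylog\nu=T^{2\theta}\polylog(TS)$. Hence $\tcirc\le2\theta$.

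Now let $\theta>\tcirc$. Each output bit of the algorithm in Lemma~\ref{lem:boolean} is the value of a $(T,S)$-circuit with $T=p\polylog\nu$ and $S=\nu^{O(1)}$. These circuits can be written down in logarithmic space. Evaluating all of them in parallel takes quasi-polynomial work and depth $p^\theta\polylog\nu$. Hence $\tlewis\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
(a) A language in $\NC$ reduces in logarithmic space to evaluating $(T,S)$-circuits with $\nu\le S\le\nu^{O(1)}$ and $T=\polylog\nu$. For these parameters Theorem~\ref{thm:main} gives $m=\nu^{\Theta(1)}$ and $p_0=\polylog m$, and it uses logarithmic space. The converse follows from Lemma~\ref{lem:boolean}.

(b) Membership in $\PP$ follows from Lemma~\ref{lem:boolean}. A language in $\PP$ reduces to evaluating circuits with $T,S=\nu^{\Theta(1)}$. Theorem~\ref{thm:main} then gives $\log m=O(\log^2\nu/\log\log\nu)$ and $p_0=\nu^{O(1)}$, which proves hardness.

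Suppose that the problem is in $\NC^i$ for some $i\ge2$. Part (a) then gives $\NC=\NC^i$. Moreover, the problem is solvable in space polylogarithmic in its input length. Composing with the reduction shows that every language in $\PP$ is solvable in polylogarithmic space. By padding, $\mathsf{EXP}=\mathsf{PSPACE}$.

(c) Apply Proposition~\ref{prop:rigid-to-lewis} to the pair from Lemma~\ref{lem:naive}. The matrix has polynomial size, and $p_0$ has $O(T+\log S)$ bits, which can be written in logarithmic space.
\end{proof}

\subsection{John ellipsoids and packing linear programs}

The smallest ellipsoid containing the rows of $A(\cH)$ and their negatives is a ball, whatever the value of the circuit. To make its volume depend on the circuit, we delete the edges of $\cZ$.

\begin{lemma}\label{lem:delete}
Let $(\cH,\cZ)$ be $\Lambda$-rigid with value $\beta$, and let $\cH'=\cH\setminus\cZ$. If $\beta=0$, then $\cH'$ has a perfect matching. If $\beta=1$, then $\defect(y)\ge1/\Lambda$ for all $y\in\R^{\cH'}_{\ge0}$.
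\end{lemma}

\begin{proof}
The indicator of a perfect matching of $\cH$ has defect $0$. If $\beta=0$, rigidity shows that it vanishes on $\cZ$. If $\beta=1$, extend $y$ by zero to $\cZ$ and apply rigidity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:john}]
Given a $(T,S)$-circuit of value $\beta$, build $\cH'$ from the pair in Proposition~\ref{prop:construction}. If some vertex lies in no edge of $\cH'$, then $\beta=1$ by Lemma~\ref{lem:delete}, and the circuit is evaluated. So we may assume that $A=A(\cH')$ is non-degenerate.

(a) Let $\{x:x^\top G^{-1}x\le1\}$ be the smallest ellipsoid containing the unit vectors $\pm b_i$. Then $\rho(A)^2=K(\det G)^{1/n}$. By John's theorem (see~\cite{Tod16}), $G=G(v)$ for some $v\ge0$ with $\|v\|_1=n$. In particular $\tr G=n$, so $\det G\le1$.

If $\beta=0$, the $b_i$ include an orthonormal basis. Then $\tr G^{-1}\le n$, so $\det G\ge1$ and $\rho(A)=\sqrt K$.

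If $\beta=1$, let $\ell_j=G_{jj}$. The vector $\ell/n$ is a probability distribution. Hadamard's inequality, Pinsker's inequality, \eqref{eq:diag}, and Lemma~\ref{lem:delete} give
\[
-\frac1n\ln\det G\ge\frac1n\sum_j\ln\frac1{\ell_j}\ge\frac12\defect(y(v))^2\ge\frac1{2\Lambda^2}.
\]
Hence $\rho(A)\le\sqrt K\,e^{-1/(4\Lambda^2)}$.

An approximation with $1/\eps=8\Lambda^2=O(T^2\log^2S)$ distinguishes the two cases. As in the proof of Theorem~\ref{thm:exponent}, the depth exponent is at least $\tcirc/2$. The claim about one-sided approximations follows in the same way from Theorem~\ref{thm:main}, with $p=\infty$ and $\eps=1/p_0$.

(b) Let $B$ be the vertex--edge incidence matrix of $\cH'$. A feasible $y$ has all loads at most $1$, so
\[
\mathbf 1^\top y=\frac1K\sum_j\ell_j(y)=\frac nK\big(1-\defect(y)\big).
\]
By Lemma~\ref{lem:delete}, the optimum is $n/K$ if $\beta=0$, and at most $(1-1/\Lambda)n/K$ if $\beta=1$. An approximation with $1/\eps=2\Lambda=O(T\log S)$ distinguishes the two cases. The depth exponent is therefore at least $\tcirc$.
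\end{proof}

\section{Conclusion}

We have shown that a single computation of $\ell_p$-Lewis weights can carry out about $\sqrt p$ steps of an arbitrary parallel computation. Unless all circuits admit a polynomial parallel speedup, a polynomial dependence on $p$ is therefore necessary for every algorithm. The same holds for the dependence on $1/\eps$ for John ellipsoids and packing programs.

Our results have two limitations. First, Theorem~\ref{thm:exponent} determines $\tlewis$ from $\tcirc$ only up to a factor of two. Second, for circuits of polynomial depth our matrices have quasi-polynomial size. We therefore do not prove $\PP$-completeness for unary $p$ under logarithmic-space reductions. By Proposition~\ref{prop:rigid-to-lewis}, that would follow from a logarithmic-space construction of rigid hypergraphs with polynomial $\Lambda$.

\appendix
\section{Technical lemma}\label{app}

For completeness we include the argument of~\cite{Pad26} in our notation.

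\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Both sides are invariant under scaling $u$, so assume $\|u\|_1=n$. After a change of basis, assume also that $\sum_i\bar w_i^\gamma a_ia_i^\top=I$. Then $\|a_i\|^2=\bar w_i^{1-\gamma}$, and the unit vectors $c_i=a_i/\|a_i\|$ satisfy $\sum_i\bar w_ic_ic_i^\top=I$.

Let $G=\sum_iu_i^\gamma a_ia_i^\top$ and $\tau=\sigma(\mathrm{Diag}(u)^{\gamma/2}A)$, so that $\tau_i=u_i^\gamma\bar w_i^{1-\gamma}\,c_i^\top G^{-1}c_i$. Using $1/(c_i^\top G^{-1}c_i)\le c_i^\top Gc_i$ and $\ln x\le x-1$, we obtain
\[
\Psi(\tau)=\gamma\Psi(u)+\sum_i\bar w_i\ln\frac1{c_i^\top G^{-1}c_i}
\le\gamma\Psi(u)+\sum_i\bar w_i\big(c_i^\top Gc_i-1\big)=\gamma\Psi(u)+\tr G-n .
\]
By H\"older's inequality, $\tr G=\sum_iu_i^\gamma\bar w_i^{1-\gamma}\le n$.
\end{proof}

\end{document}
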